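# The Rank Threshold for Beating PCA in Matrix Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

When a rank-one signal is observed in Gaussian noise, approximate message passing (AMP) uses the prior to improve on principal component analysis (PCA). Pourkamali, Barbier and Macris conjectured that an efficient algorithm retains the rank-one accuracy for $n\times n$ signals of rank $n^a$, and asked whether this holds for all $a<1$ or only up to a maximal exponent. We identify the exponent as $2/k$, where $k\ge3$ is the order of the first non-Gaussian cumulant of the prior. For $a<2/k$, we give a polynomial-time algorithm that attains the rank-one AMP error at every signal strength above the spectral transition. For $2/k<a<1$, we prove that no polynomial estimator of degree $n^c$ improves on PCA, for an explicit $c>0$, although exhaustive search still attains the AMP error. For Rademacher factors, which have no computational gap at rank one, the threshold is at rank $\sqrt n$.

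## 1. Introduction

Recovering a product $XX^T$ from a noisy observation is a basic model of unsupervised learning. When $X$ has one column, the problem is well understood. Above the spectral transition PCA gives a nontrivial estimate, and AMP refines it using the distribution of the entries of $X$. For many priors the refined estimate is Bayes optimal (Deshpande et al., 2017; Montanari & Venkataramanan, 2021).

Much less is known about algorithms when the rank $m$ grows with the dimension $n$. Pourkamali et al. (2024) predicted that the Bayes error at rank $m=n^a$, $a<1$, equals its rank-one value. They conjectured that running AMP on one column at a time attains it, provided the rank-one problem has no computational gap. Their experiments with Rademacher factors reached $a=0.3$, and they left open whether there is a maximal exponent below one.

This paper determines that exponent, with hardness measured against low-degree polynomials. The obstacle is a symmetry. PCA estimates the span of the columns of $X$, but the prior is useful only in the right basis of that span, and $XX^T$ is unchanged by a rotation of the basis.

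Our first contribution is a lower bound for $m\gg n^{2/k}$. We turn the rotation symmetry into a recursion on the expected derivatives of a polynomial estimator. The recursion shows that polynomials cannot improve the limiting error of PCA by any constant.

Our second contribution is an algorithm for $m\le n^{2/k-\varepsilon}$. It finds the basis by iterating a tensor contraction, and then runs rank-one AMP on each column.

Finally, we show that the AMP error remains statistically achievable for all $m\le n^{1-\varepsilon}$. The failure of polynomials is therefore not caused by a lack of information.

## 2. Polynomial Estimators at Growing Rank

Let $P$ be a fixed sub-Gaussian, non-Gaussian law with mean $0$ and variance $1$. Let $X\in\mathbb R^{n\times m}$ have i.i.d. entries from $P$, and denote its columns by $X_1,\dots,X_m$. For a fixed $\theta>0$ we observe
$$Y=\theta S+Z,\qquad S=XX^T/n .$$
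Here $Z$ is an independent GOE matrix, with off-diagonal variance $1/n$ and diagonal variance $2/n$. The parameters $P,\theta,m$ are known. The error of an estimator $f$ is
$$\mathrm{MSE}(f)=\tfrac1m\,\mathbb E\|f(Y)-S\|_F^2 .$$
Throughout, $m=o(n)$, so the zero estimator has error $1+o(1)$.

**Definition 2.1.** The *order* of $P$ is the smallest $k\ge3$ whose cumulant $\kappa_k$ is nonzero.

The order is finite because a sub-Gaussian law is determined by its moments.

**Two benchmarks.** Put $q_0=(1-\theta^{-2})_+$. The PCA estimator is $q_0$ times the projector onto the top $m$ eigenvectors of $Y$. Its limiting error is $1-q_0^2$.

For independent $x\sim P$ and $\gamma\sim N(0,1)$, let $\mathrm{mmse}(s)=\mathbb E(x-\mathbb E[x\mid\sqrt s\,x+\gamma])^2$. For $\theta>1$ define
$$q_{t+1}=1-\mathrm{mmse}(\theta^2q_t),\qquad q_*=\lim_{t\to\infty}q_t .$$
The limiting error of rank-one AMP is $1-q_*^2$. Since $P$ is not Gaussian, $\mathrm{mmse}(s)<1/(1+s)$ for $s>0$. Hence $q_1>q_0$, the sequence increases, and $q_*>q_0$.

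### 2.1. Polynomials do not beat PCA above the threshold

Let $\mathrm{MMSE}_{\le D}$ be the infimum of $\mathrm{MSE}(f)$ over all $f$ whose entries are polynomials of degree at most $D$ in the entries of $Y$.

**Theorem 2.2 (Lower bound).** *Let $P$ have order $k$. If $m=o(n)$, $D\ge1$ and $D^6n^{2/k}=o(m)$, then*
$$\mathrm{MMSE}_{\le D}\ \ge\ 1-q_0^2-o(1).$$
*When $m\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, a polynomial of degree $O(\log n)$ has error $1-q_0^2+o(1)$.*

For $m=n^a$ with $2/k<a<1$, the theorem covers degree $n^c$ for every $c<(a-2/k)/6$.

*Proof idea.* Averaging a polynomial of $Y$ over the noise gives a polynomial $F(X)$ that is invariant under rotations of the columns. Differentiating this invariance relates the expected derivatives of $F$ to one another. We deduce that each derivative beyond the second in a single column costs a factor of about $m^{-1/4}$. The induction closes when $\sqrt{n/m}\,m^{-(k-2)/4}\ll1$, that is, when $m\gg n^{2/k}$.

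It follows that low-degree polynomials are almost uncorrelated with the commutator $YS-SY$. They can therefore estimate only the part of $S$ that nearly commutes with $Y$, and PCA already recovers that part. The complete proof is in Appendix B.

## 3. Beating PCA

### 3.1. An efficient algorithm below the threshold

**Theorem 3.1 (Algorithm).** *Let $P$ have order $k$, let $\theta>1$, and fix $\varepsilon,\tau>0$. There is a randomized polynomial-time estimator $f$ such that, for $m\le n^{2/k-\varepsilon}$,*
$$\mathrm{MSE}(f)\le1-q_*^2+\tau+o(1).$$

Running time counts arithmetic operations and eigendecompositions. We may assume $\varepsilon\le1/10$, and we set $L=\lceil1/\varepsilon\rceil+1$.

The algorithm uses one contraction. Given two order-$k$ tensors $\hat T,\hat T'$ on $\mathbb R^m$ and a symmetric matrix $W$, let $Q(W)$ be the symmetric part of the matrix with $(a,b)$ entry
$$\sum_{c,d\in[m]}\ \sum_{\mathbf i\in[m]^{k-2}}\hat T_{ac\mathbf i}\,W_{cd}\,\hat T'_{bd\mathbf i}.\tag{1}$$

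**Algorithm 1.**

1. Let $I$ be the first $\lfloor n/\log n\rfloor$ indices and $J$ the rest. Let the columns of $V$ be the top $m$ orthonormal eigenvectors of $Y_{JJ}$. With $\beta^2=\theta^2|J|/n-1$, form $b_i=\sqrt n\,V^TY_{Ji}/\beta$ for $i\in I$.
2. Split the $b_i$ into $O(\log n)$ equal batches. From each batch compute the cumulant estimate $\hat T$ of Appendix C.1.
3. For each of $n^6$ independent vectors $u\sim N(0,I_m)$, start from $W=uu^T$ and repeat $W\leftarrow(Q^L(W))^2$, with rescaling, $\lceil5\log n\rceil$ times. Record the top unit eigenvector of $Q^L(W)$. Within a run, each application of $Q$ uses two new batches. All runs share the same sequence of batches.
4. Using one last batch, keep the recorded vectors $v$ with $|\langle\hat T,v^{\otimes k}\rangle|\ge1-n^{-\varepsilon/2}$. Select a maximal subset with pairwise inner products at most $1/2$ in absolute value. Return $0$ unless it has $m$ elements.
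5. For each selected $v$, run rank-one AMP on $Y$, starting from $Vv$ padded with zeros. Return a multiple of the projector onto the span of the outputs, as specified in Appendix C.4.

*Proof idea.* Conditionally on the data indexed by $J$, the $b_i$ are i.i.d. samples from a noisy independent component analysis (ICA) model with a nearly orthogonal mixing matrix. In the unknown mixing basis, $Q$ approximately deletes the off-diagonal entries of $W$. Its relative error is about $m^{k/2}/n+\sqrt{m/n}$. Squaring amplifies the largest diagonal entry, so the iteration isolates one basis vector.

The resulting vector $Vv$ is close to the eigenvector that PCA would find if the other $m-1$ columns were absent. The same then holds for the AMP iterates. The complete proof is in Appendix C.

### 3.2. Consequences and discussion

**A computational gap.** Steps 2–4 can be replaced by exhaustive search.

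**Proposition 3.2.** *For $\theta>1$ and $m\le n^{1-\varepsilon}$, the Bayes error is at most $1-q_*^2+o(1)$.*

Thus, for $m=n^a$ with $2/k<a<1$, low-degree polynomials miss the Bayes error by at least $q_*^2-q_0^2>0$ in the limit.

**Examples.** The threshold depends on the prior only through its order.

| Prior | Order $k$ | Threshold rank |
|---|---|---|
| Standardized Bernoulli$(p)$, $p\ne1/2$ | 3 | $n^{2/3}$ |
| Rademacher or uniform | 4 | $n^{1/2}$ |
| $\pm\sqrt3$ with probability $1/6$ each, otherwise $0$ | 6 | $n^{1/3}$ |

**Scope.** For Rademacher factors, $1-q_*^2$ is the rank-one Bayes error, which is the value Pourkamali et al. predict at every rank $n^a$, $a<1$. We show that this value is achieved. We do not prove a matching information-theoretic lower bound, and we do not analyze their particular decimation algorithm. Theorem 2.2 is unconditional for polynomials. For general algorithms it is only evidence of hardness, since low-degree predictions can fail (Mao, 2026).

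## 4. Related Work

**Growing rank.** The model and the question are due to Pourkamali et al. (2024). Barbier et al. (2024) proved the rank-one formula for the mutual information at slowly growing rank. At rank proportional to $n$, Semerjian (2024) conjectured that bounded-degree polynomials cannot beat spectral denoising, and checked degrees up to three. Barbier et al. (2025) gave numerical evidence of hardness in that regime. These works do not locate a computational threshold among sublinear ranks.

**Low-degree estimation.** Schramm & Wein (2022) developed low-degree lower bounds for mean squared error. Lemma B.2 uses their idea of controlling a polynomial through the Gaussian noise alone. At rank one, Montanari & Wein (2022) showed that constant-degree polynomials cannot beat AMP, and Li (2026) studied growing degrees. Theorem 2.2 shows that above rank $n^{2/k}$ polynomials cannot even reach the rank-one AMP error.

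**ICA and tensor methods.** Auddy & Yuan (2023) identified $m^2$ as the computational sample complexity of ICA in dimension $m$ with nonzero kurtosis. The scale $m^{k/2}$ is known from non-Gaussian component analysis (Dudeja & Hsu, 2024). These results are the closest precedent for our exponent. They concern finding hidden directions from samples, whereas our estimator sees all of $Y$ and need not find any direction. Contracting two copies of a tensor, and isolating components by random contractions, are ideas from spectral tensor decomposition (Hopkins et al., 2016; Schramm & Steurer, 2017).

## 5. Conclusions

The advantage of AMP over PCA can be retained in polynomial time at ranks polynomially below $n^{2/k}$. At sublinear ranks polynomially above it, the advantage is lost for low-degree polynomials. Two questions remain: the behavior at $m\asymp n^{2/k}$, and the exponent reached by decimation itself, which may be smaller.

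## A. Spectral Estimates

**Notation.** Constants $C$ may depend on $P$, $\theta$ and other fixed parameters, but not on $n,m,D$. An unmarked matrix norm is the operator norm. "With overwhelming probability" (w.o.p.) means with probability $1-n^{-\omega(1)}$. Put
$$U=X/\sqrt n,\qquad \zeta=\sqrt{(m+\log^2n)/n},\qquad z_*=\theta+1/\theta .$$

Let $G$ be the Cauchy transform of the semicircle law, and let $\mu$ be the probability measure with Cauchy transform $G/(1-\theta G)$. By Stieltjes inversion and $G+1/G=z$, it consists of a density on $[-2,2]$ and, if $\theta>1$, an atom of mass $q_0$ at $z_*$.

The next lemma follows the resolvent argument of Benaych-Georges & Nadakuditi (2011).

**Lemma A.1.** *The following hold w.o.p.*

*(a) For each fixed $j\ge0$, $\|U^TY^jU-(\int t^jd\mu)I_m\|\le C\zeta$.*

*(b) If $\theta>1$, the top $m$ eigenvalues of $Y$ are $z_*+O(\zeta)$, and the others have absolute value at most $2+o(1)$. The projector $\Pi$ onto the top $m$ eigenvectors satisfies $\|U^T\Pi U-q_0I_m\|\le C\zeta$. These bounds are locally uniform in $\theta>1$.*

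*Proof.* Standard bounds give $\|Z\|\le2+o(1)$ and $\|U^TU-I_m\|\le C\zeta$ w.o.p. For the latter see Vershynin (2018, Theorem 4.6.1).

Fix a compact set $\mathcal K\subset\mathbb C\setminus[-2,2]$. Choose a smooth, compactly supported cutoff $\chi$ that equals $1$ near $[-2,2]$ and vanishes near $\mathcal K\cap\mathbb R$. For $z\in\mathcal K$, apply $t\mapsto\chi(t)/(z-t)$ to $Z$. The resulting matrix is $C$-Lipschitz in $Z$ for the Frobenius norm. Its mean is $(G(z)+O(n^{-1/2}))I_n$, by rotation invariance and the usual rate in the semicircle law.

Condition on $X$. Each quadratic form of this matrix in a fixed unit vector deviates from its mean by more than $t$ with probability at most $Ce^{-cnt^2}$. Take a union bound over a $1/4$-net of the unit sphere of the column space of $X$, of size at most $9^m$, and over a $1/n$-net of $\mathcal K$. With $M(z)=U^T(z-Z)^{-1}U$, we get w.o.p.
$$\sup_{z\in\mathcal K}\|M(z)-G(z)I_m\|\le C\zeta .$$

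A point $z\in\mathcal K$ is an eigenvalue of $Y$ only if $I_m-\theta M(z)$ is singular. When this matrix is invertible,
$$U^T(z-Y)^{-1}U=(I_m-\theta M(z))^{-1}M(z).$$
Integrating against $z^j$ over a large circle gives (a).

Integrating over a small circle around $z_*$ gives the projector bound in (b), for the spectral projector of the enclosed disc. That projector therefore has rank at least $m$. By interlacing, all but the top $m$ eigenvalues lie in $[-\|Z\|,\|Z\|]$, so it equals $\Pi$. Finally, an eigenvalue $z$ in the disc satisfies $|1-\theta G(z)|\le C\zeta$, and $z_*$ is a simple zero of $1-\theta G$. ∎

## B. Proof of Theorem 2.2

For a scalar or matrix function $f$ of $Y$, define
$$\|f\|_*=\Big(\mathbb E_X\big(\mathbb E_Z\|f(Y)\|_F^2\big)^{3/4}\Big)^{2/3}.$$
The main step is the following bound on the commutator $[Y,S]=YS-SY$.

**Proposition B.1.** *There is a constant $C_*$ such that, if $C_*D^6n^{2/k}\le m\le n$, every $\mathbb R^{n\times n}$-valued polynomial $f$ of degree at most $D$ satisfies*
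$$\big|\mathbb E\langle f(Y),[Y,S]\rangle\big|\le\frac{m}{\theta\sqrt n}\,\|f\|_* .$$

### B.1. Expected derivatives

Fix a scalar polynomial $g$ of degree at most $D$. For symmetric $M$ and $x\in\mathbb R^{n\times m}$, set
$$\Phi(M)=\mathbb E_Z\,g(M+Z),\qquad F(x)=\Phi(\theta xx^T/n).$$
Then $\deg F\le2D$, and $F(xO)=F(x)$ for every orthogonal $O$. Write $\partial_{au}=\partial/\partial x_{au}$, and let $\nabla_u$ be the gradient in column $u$.

A *shape* is a tuple $\mathbf p=(p_1,\dots,p_s)$ of positive integers. Its *size* is $d=\sum_jp_j$ and its *excess* is $e(\mathbf p)=\sum_j(p_j-2)_+$. Define
$$B_{\mathbf p}=\mathbb E\big[\nabla_1^{\otimes p_1}\otimes\cdots\otimes\nabla_s^{\otimes p_s}F(X)\big],\qquad N(\mathbf p)=m^{s/2}\|B_{\mathbf p}\|_F .$$
Both $F$ and the law of $X$ are invariant under column permutations. Hence any $s$ distinct columns give the same tensor, and $N$ does not depend on the order of the parts. Also $N(\mathbf p)=0$ when $d>2D$. We only use shapes with $s\le2D+1\le m/2$.

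**Lemma B.2.** *There is $C_1\ge1$ such that $N(\mathbf p)\le K^d\|g\|_*$, where $K=C_1D$.*

*Proof.* Assume $d\le2D$. On symmetric matrices with the Frobenius inner product, $Z$ has covariance $2/n$ times the identity. Parseval's identity for Hermite polynomials gives
$$\|\nabla^j\Phi(M)\|_F^2\le j!\,(n/2)^j\,\mathbb E_Z\,g(M+Z)^2 .$$

The first derivative of $x\mapsto\theta xx^T/n$ has operator norm at most $2\theta\|x\|/n$. Its second derivative, viewed as a linear map on $(\mathbb R^{n\times m})^{\otimes2}$, is a symmetrized partial trace. It has norm at most $2\theta\sqrt m/n\le2\theta/\sqrt n$.

By the chain rule, $\nabla^dF$ is a sum over partitions of $[d]$ into $a$ singletons and $b$ pairs. Each term has Frobenius norm at most
$$C^d\,d^{(a+b)/2}\,(1+\|x\|/\sqrt n)^d\,(\mathbb E_Zg^2)^{1/2}.$$
There are at most $\binom d{2b}d^b$ partitions with $b$ pairs. Therefore
$$\|\nabla^dF(x)\|_F\le(Cd)^d(1+\|x\|/\sqrt n)^d(\mathbb E_Zg^2)^{1/2}.$$

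The sub-Gaussian tail of $\|X\|$ gives $\mathbb E(1+\|X\|/\sqrt n)^{3d}\le C^d$ for $d\le n$. By Hölder's inequality, $\|\mathbb E\nabla^dF(X)\|_F\le(Cd)^d\|g\|_*$. This tensor contains $m(m-1)\cdots(m-s+1)\ge(m/2)^s$ disjoint copies of $B_{\mathbf p}$, which proves the lemma. ∎

Put $c_r=\kappa_r/(r-1)!$. The cumulant generating function is analytic near zero, so $|c_r|\le C_0^r$ for some $C_0\ge1$. For every polynomial $H$, the cumulant expansion is the finite identity
$$\mathbb E[X_{au}H(X)]=\mathbb E\,\partial_{au}H+\sum_{r\ge k}c_r\,\mathbb E\,\partial_{au}^{r-1}H.\tag{2}$$

**Lemma B.3.** *For $p\ge3$ and any remaining parts $\mathbf p'$,*
$$N(p,\mathbf p')\le\frac{p-1}{\sqrt m}\,N(p-2,2,\mathbf p')+\sqrt{\frac nm}\sum_{r\ge k}|c_r|\Big(N(p+r-2,2,\mathbf p')+N(p,r,\mathbf p')\Big).$$

*Proof.* For distinct columns $u,v$, rotation invariance gives the polynomial identity
$$\sum_{i=1}^n(x_{iu}\partial_{iv}-x_{iv}\partial_{iu})F=0.$$
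Let $\mathcal D'$ be a product of partial derivatives of shape $\mathbf p'$ in other columns. Apply
$$\mathcal D=\partial_{a_1v}\,\partial_{a_2u}\cdots\partial_{a_pu}\,\mathcal D'$$
to the identity, take expectations, and use (2). The contributions of the first term of (2) cancel, leaving
$$\begin{aligned}
\mathbb E\,\partial_{a_1u}\cdots\partial_{a_pu}\mathcal D'F
={}&\sum_{j=2}^p\mathbb E\,\partial_{a_1v}\partial_{a_jv}\prod_{l\ne1,j}\partial_{a_lu}\,\mathcal D'F\\
&+\sum_{r\ge k}c_r\sum_{i=1}^n\mathbb E\big(\partial_{iu}^{r-1}\partial_{iv}-\partial_{iv}^{r-1}\partial_{iu}\big)\mathcal DF .
\end{aligned}$$

Take Frobenius norms over all free row indices. The three kinds of terms on the right have shapes $(p-2,2,\mathbf p')$, $(p+r-2,2,\mathbf p')$ and $(p,r,\mathbf p')$. By Cauchy–Schwarz, the sum over $i$ costs a factor $\sqrt n$. Each of these shapes has one more part than $(p,\mathbf p')$, which gives the factor $m^{-1/2}$. ∎

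Set $\eta=2\sqrt D\,m^{-1/4}$ and $\rho=C_0K\eta=2C_0C_1D^{3/2}m^{-1/4}$. If $C_*$ is large enough, then $\eta\le\rho\le\frac12n^{-1/(2k)}$. Consequently,
$$\sum_{r\ge k}|c_r|K^r\eta^{r-2}\le2\rho^k\eta^{-2}\le\tfrac14\sqrt{m/n}.\tag{3}$$

**Lemma B.4.** *Every shape satisfies $N(\mathbf p)\le K^d\eta^{e(\mathbf p)}\|g\|_*$.*

*Proof.* We use downward induction on the size and, for each size, upward induction on the excess. Sizes above $2D$ are trivial, and excess zero is Lemma B.2. Otherwise, apply Lemma B.3 to a part $p\ge3$.

The first shape on the right has the same size, and its excess is smaller by one or two. Its contribution is at most $2Dm^{-1/2}\eta^{-2}=1/2$ times the claimed bound. The other shapes have size $d+r$ and excess $e(\mathbf p)+r-2$. By (3), their total contribution is also at most half of the claimed bound. ∎

### B.2. Proof of Proposition B.1

We have $[Y,S]=[Z,S]$ and $\nabla F(X)X^T=2\theta\,\nabla\Phi(\theta S)\,S$. Gaussian integration by parts gives $\mathbb E_Z[Zg]=(2/n)\nabla\Phi(\theta S)$. Hence
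$$\mathbb E\big[g\,[Y,S]_{ij}\big]=\frac1{\theta n}\sum_{u=1}^m\mathbb E\big[X_{ju}\partial_{iu}F-X_{iu}\partial_{ju}F\big].$$

Apply (2). The second derivatives cancel, and the remaining expectations are entries of the tensors $B_{(r)}$ with $r\ge k$. Lemma B.4 and (3) give
$$\big|\mathbb E\big[g\,[Y,S]_{ij}\big]\big|\le\frac{2\sqrt m}{\theta n}\sum_{r\ge k}|c_r|N(r)\le\frac{m}{\theta n^{3/2}}\|g\|_* .$$
Now take $g=f_{ij}$ and sum over $i,j$. Cauchy–Schwarz and Minkowski's integral inequality, using $3/2\le2$, give $\sum_{ij}\|f_{ij}\|_*\le n\|f\|_*$. ∎

### B.3. From the commutator to the error

Let $\mathcal L(M)=[Y,M]$. This operator is self-adjoint on $\mathbb R^{n\times n}$. Fix a polynomial $h$ with $h(0)=1$, and write $1-h(t)=t\,h_1(t)$. For $f$ of degree at most $D$,
$$\mathbb E\langle f,S\rangle=\mathbb E\langle f,h(\mathcal L)S\rangle+\mathbb E\langle h_1(\mathcal L)f,[Y,S]\rangle.\tag{4}$$
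Write $\|f\|_2^2=\mathbb E\|f\|_F^2$. All estimates below are uniform in $f$.

**The second term.** With $j=\deg h_1$,
$$\|h_1(\mathcal L)f\|_F\le C(1+\|S\|)^j(1+\|Z\|)^j\|f\|_F .$$
For fixed $X$, Gaussian hypercontractivity gives $(\mathbb E_Z\|f\|_F^4)^{1/2}\le3^D\,\mathbb E_Z\|f\|_F^2$. Splitting on the event $\|Z\|\le3$ yields
$$\mathbb E_Z(1+\|Z\|)^{2j}\|f\|_F^2\le C(1+3^De^{-cn})\,\mathbb E_Z\|f\|_F^2 .$$
Since $D=o(n)$ and $\|S\|$ has bounded moments, Hölder's inequality in $X$ gives $\|h_1(\mathcal L)f\|_*\le C\|f\|_2$.

For large $n$, Proposition B.1 applies at degree $D+j$. The second term of (4) is therefore $O(m/\sqrt n)\|f\|_2=o(\sqrt m)\|f\|_2$.

**The first term.** We have $\operatorname{Tr}(SY^iSY^j)=\operatorname{Tr}[(U^TY^iU)(U^TY^jU)]$. Lemma A.1(a) and the bounded moments of $\|U\|$ and $\|Y\|$ imply
$$\tfrac1m\mathbb E\|h(\mathcal L)S\|_F^2\longrightarrow a_h^2:=\iint h(s-t)^2\,d\mu(s)\,d\mu(t).$$

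Thus $|\mathbb E\langle f,S\rangle|\le(a_h+o(1))\sqrt m\,\|f\|_2$. Since $\mathbb E\|S\|_F^2/m\to1$, minimizing over $\|f\|_2$ gives $\mathrm{MSE}(f)\ge1-a_h^2-o(1)$.

Take $h(t)=(1-t^2/R^2)^\ell$, where $R$ exceeds the diameter of the support of $\mu$. As $\ell\to\infty$, $a_h^2$ tends to $(\mu\otimes\mu)\{s=t\}=q_0^2$. This proves the lower bound.

**Attainment.** For $\theta\le1$ use $f=0$. For $\theta>1$ use $f=q_0(Y/z_*)^j$, with $j=\lceil C\log n\rceil$ and $C$ large. When $m\le n^{1-\varepsilon}$ we have $j\zeta\to0$. Lemma A.1 then gives, w.o.p.,
$$\|f-q_0\Pi\|_F^2=o(m),\qquad\|q_0\Pi-S\|_F^2=(1-q_0^2+o(1))m.$$
The exceptional event is negligible because $\mathbb E\|f-S\|_F^4\le n^{O(1)}$. ∎

## C. Proof of Theorem 3.1

Put $\delta=n^{-\varepsilon}$.

### C.1. Independent samples and cumulant estimates

Define $A=\theta X_J^TV/(\beta\sqrt n)$, where $X_J$ is the submatrix with rows in $J$. Let $a_1,\dots,a_m$ be the rows of $A$, and put $\Gamma=AA^T$.

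After rescaling, $Y_{JJ}$ follows our model in dimension $|J|$ with signal strength $\theta\sqrt{|J|/n}$. Lemma A.1(b) gives $\|\Gamma-I_m\|\le C\zeta$ w.o.p. In Sections C.1–C.3 we condition on $(X_J,Z_{JJ})$ satisfying this bound.

The samples are then i.i.d., with
$$b_i=A^Tx_i+\gamma_i/\beta ,$$
where $x_i\sim P^{\otimes m}$ and $\gamma_i\sim N(0,I_m)$ are independent. Their $k$th cumulant tensor is $\kappa_kT$, where $T=\sum_la_l^{\otimes k}$.

We estimate $T$ by the formula of Good (1975). Let $\omega=e^{2\pi\mathrm i/k}$. Divide a batch into groups of $k$ samples, and for each group form $z=\sum_{j=1}^k\omega^jb_j$. Since $\sum_j\omega^{jr}=0$ for $1\le r<k$, the cumulants of $z$ below order $k$ vanish, and $\mathbb Ez^{\otimes k}=k\kappa_kT$.

Let $\hat T$ be the average of $\operatorname{Re}(z^{\otimes k})/(k\kappa_k)$ over the groups. Each batch contains $n_b\ge cn/\log^2n$ groups.

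**Lemma C.1.** *For every deterministic tensor $H$ and fixed $p\ge2$,*
$$\|\langle\hat T-T,H\rangle\|_{L^p}\le C_p\|H\|_F/\sqrt{n_b}.$$

*Proof.* The vector $z$ is the image of a vector $y\in\mathbb C^{2m}$ under a linear map of bounded norm. The coordinates of $y$ are independent, have bounded moments, and satisfy $\mathbb Ey_j^r=0$ for $1\le r<k$. Therefore
$$\langle z^{\otimes k}-\mathbb Ez^{\otimes k},H\rangle=\sum_{|\alpha|=k}h_\alpha\prod_{j:\alpha_j>0}\big(y_j^{\alpha_j}-\mathbb Ey_j^{\alpha_j}\big),$$
with $\sum_\alpha|h_\alpha|^2\le C\|H\|_F^2$.

Burkholder's inequality gives $\|\sum_jd_j\|_{L^p}^2\le C_p\sum_j\|d_j\|_{L^p}^2$ for martingale differences $d_j$. Group the terms above by their largest index, and induct on the number of factors. This bounds the $L^p$ norm by $C_p\|H\|_F$. Applying the same inequality to the independent groups finishes the proof. ∎

### C.2. The contraction extracts the diagonal

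For symmetric $W$, write $\tilde W=AWA^T$, and let $w$ be the diagonal of $\tilde W$. For $\nu\in\{2,\infty\}$, let $|M|_\nu$ be the $\ell^\nu$ norm of the vector of Euclidean row norms of $M$. Let $\|M\|_{S_\nu}$ be the Frobenius norm for $\nu=2$ and the operator norm for $\nu=\infty$. Then
$$\|\operatorname{diag}M\|_\nu\le|M|_\nu\le\|M\|_{S_\nu}.$$

**Lemma C.2.** *Let $W$ be independent of the two batches used by $Q$, and put $E=\widetilde{Q(W)}-\operatorname{Diag}(w)$. W.o.p., for both values of $\nu$,*
$$|E|_\nu\le\delta|\tilde W|_\nu,\qquad\|\operatorname{diag}E\|_\nu\le\delta\|w\|_\nu+\delta m^{-1/2}|\tilde W|_\nu .$$

*Proof.* We treat the mean and the fluctuation separately.

**The mean.** With $T$ in place of both estimates in (1), $\widetilde{Q(W)}$ equals
$$\Gamma(\operatorname{Diag}(w)+R)\Gamma,\qquad R=(\Gamma^{\circ(k-2)}-I_m)\circ\tilde W,$$
where $\circ$ is the entrywise product. The rows of $\Gamma^{\circ(k-2)}-I_m$ have norm $O(\zeta)$. It follows that
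$$\|\operatorname{diag}R\|_\nu\le C\zeta\|w\|_\nu,\qquad\|R\|_{S_\nu}\le C\zeta|\tilde W|_\nu .$$
For the operator norm we used Cauchy–Schwarz: $\|M\circ M'\|$ is at most the largest row norm of $M$ times the largest column norm of $M'$.

Also $\|\Gamma M\Gamma-M\|_{S_\nu}\le C\zeta\|M\|_{S_\nu}$ for every $M$. So the mean contributes at most $C\zeta|\tilde W|_\nu$ to the first bound, and at most $C\zeta\|w\|_\nu+C\zeta^2|\tilde W|_\nu$ to the second. These suffice because $\zeta=o(\delta)$ and $\zeta^2\sqrt m=o(\delta)$.

**The fluctuation.** For a tensor $H$, let $H[v]$ be the $m\times m^{k-2}$ matrix obtained by contracting its first index with $v$. Put $\Delta=\hat T-T$ and $\Delta'=\hat T'-T$. Before symmetrization, the fluctuation of entry $(j,l)$ of $\widetilde{Q(W)}$ is
$$\langle\Delta[a_j],WT[a_l]\rangle+\langle WT[a_j],\Delta'[a_l]\rangle+\langle\Delta[a_j],W\Delta'[a_l]\rangle .$$

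Let $r$ be the vector of row norms of $\tilde W$, and set $s_l=\|WT[a_l]\|_F$. The vectors $a_i^{\otimes(k-2)}$ have a Gram matrix of bounded norm. Hence $s_l^2\le C\sum_i\Gamma_{li}^2r_i^2$, and so $\|s\|_\nu\le C\|r\|_\nu$.

Lemma C.1 bounds the first two terms in $L^p$ by $C_p(s_j+s_l)/\sqrt{n_b}$. For the third, apply it first conditionally on $\Delta'$ and then to each entry of $W\Delta'[a_l]$. This gives $C_pm^{(k-2)/2}\|r\|_2/n_b$.

By Markov's inequality, w.o.p. every entry of the fluctuation is at most
$$n^{\varepsilon/10}\Big(\frac{s_j+s_l}{\sqrt{n_b}}+\frac{m^{(k-2)/2}\|r\|_2}{n_b}\Big).$$
Every $y\in\mathbb R^m$ satisfies $m^{1/\nu}\|y\|_2\le\sqrt m\|y\|_\nu$. Thus the $|\cdot|_\nu$ norm of the fluctuation is at most
$$Cn^{\varepsilon/10}\big(\sqrt{m/n_b}+m^{k/2}/n_b\big)\|r\|_\nu=o(\delta)\,|\tilde W|_\nu .$$
Here we used $m\le n^{2/3}$, $m^{k/2}\le n^{1-3\varepsilon/2}$ and $\varepsilon\le1/10$. The diagonal satisfies the same bound divided by $\sqrt m$. ∎

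**Lemma C.3.** *If $W$ is positive semidefinite and independent of the batches used by $Q^L$, then w.o.p.*
$$\big|\widetilde{Q^L(W)}-\operatorname{Diag}(w)\big|_\nu\le C\delta\|w\|_\nu\qquad(\nu=2,\infty).$$

*Proof.* Let $M_j=\widetilde{Q^j(W)}$, with diagonal $w^{(j)}$. Positive semidefiniteness gives $|M_0|_\nu\le\sqrt m\|w\|_\nu$. By Lemma C.2,
$$|M_{j+1}|_\nu\le\|w^{(j)}\|_\nu+\delta|M_j|_\nu.\tag{5}$$
The right side is at most $(1+\delta)|M_j|_\nu$, so $|M_j|_\nu\le2\sqrt m\|w\|_\nu$ for $j\le L$. The diagonal bound of Lemma C.2 then gives $\|w^{(j)}-w\|_\nu\le C\delta\|w\|_\nu$ for $j\le L$.

Substituting this into (5), and using $\delta^{L-1}\sqrt m\le1$, gives $|M_{L-1}|_\nu\le C\|w\|_\nu$. Lemma C.2 for the last application of $Q$ proves the claim. ∎

### C.3. Recovering the basis

Call a positive semidefinite $W$ *good for $l$* if $w_l>0$ and $w_j\le w_l/2$ for all $j\ne l$.

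**Initialization.** For $W=uu^T$ we have $w_j=\xi_j^2$, where $\xi=Au\sim N(0,\Gamma)$. The event $\xi_l\ge3\sqrt{\log n}$ has probability at least $n^{-5}$.

The residuals $\xi_j-\Gamma_{jl}\xi_l/\Gamma_{ll}$ are independent of $\xi_l$. With probability at least $1/2$, they are all at most $2\sqrt{\log n}$ in absolute value. On both events, $w_j/w_l\le4/9+o(1)$. Hence w.o.p. every $l$ has a good start among the $n^6$ runs.

**One round.** Within a run, the current matrix is independent of the unused batches. A union bound therefore makes Lemma C.3 valid in all rounds of all runs.

Suppose $W$ is good for $l$. Rescale so that $w_l=1$, and put $\sigma^2=\sum_{j\ne l}w_j^2$. Let $\epsilon_j$ be the row norms of the error in Lemma C.3. Then $\|\epsilon\|_\infty\le C\delta$ and $\|\epsilon\|_2\le C\delta(1+\sigma)$.

The next matrix $(Q^L(W))^2$ is positive semidefinite, with $w_j^+=\|Q^L(W)a_j\|^2$. Up to a factor $1+O(\zeta)$, this is the squared norm of row $j$ of $\widetilde{Q^L(W)}$. For $j\ne l$ we obtain
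$$w_j^+/w_l^+\le(1+C\delta)(w_j+\epsilon_j)^2\le0.6\,(w_j+\epsilon_j)\le1/2 .$$
So the next matrix is good for $l$, and its value of $\sigma$ is at most $\frac23\sigma+C\delta$.

Initially $\sigma\le\sqrt m$, so after $\lceil5\log n\rceil$ rounds $\sigma=O(\delta)$. Lemma C.3 with $\nu=2$ then gives $\|\widetilde{Q^L(W)}-e_le_l^T\|_F=O(\delta)$. Since $A$ is within $O(\zeta)$ of an orthogonal matrix, the recorded eigenvector satisfies $Av=\pm e_l+O(\delta)$.

**Selection.** By Lemma C.1, w.o.p. the test statistic of every recorded $v$ is within $\delta$ of $\sum_j(Av)_j^k$. The vectors from good starts therefore pass the test. Conversely,
$$\Big|\sum_j(Av)_j^k\Big|\le\|Av\|_\infty^{k-2}\|Av\|_2^2,\qquad\|Av\|_2=1+O(\zeta).$$
So every vector that passes satisfies $Av=\pm e_l+o(1)$ for some $l$. Step 4 thus selects exactly one vector $v_l$ for each $l$, and w.o.p.
$$\max_l\min_\pm\|Av_l\mp e_l\|=o(1).\tag{6}$$

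### C.4. Reduction to rank one

This section uses only $m=o(n)$ and (6). All statements in probability are uniform in $l$, by exchangeability of the columns.

Let $Y_l=\theta X_lX_l^T/n+Z$. Let $\varphi_l$ be its top unit eigenvector, signed so that $\langle\varphi_l,X_l\rangle\ge0$. Let $X_{-l}$ denote the other columns of $X$. If a vector $y$ is a function of $(X_l,Z)$, independence gives
$$\mathbb E\big[\|X_{-l}^Ty\|^2\mid X_l,Z\big]=(m-1)\|y\|^2.$$
Since $m=o(n)$ and $\|X\|=O_P(\sqrt n)$, it follows that
$$\|X_{-l}^Ty\|/\sqrt n=o_P(1)\|y\|,\qquad\|(Y-Y_l)y\|=o_P(1)\|y\|.\tag{7}$$

**The starting vectors.** By Lemma A.1 at rank one and (7),
$$Y\varphi_l=z_*\varphi_l+o_P(1),\qquad X^T\varphi_l/\sqrt n=\sqrt{q_0}\,e_l+o_P(1).$$
Exchangeability of the coordinates gives $\mathbb E\|(\varphi_l)_I\|^2=|I|/n\to0$. Hence $(\varphi_l)_J$ is an approximate eigenvector of $Y_{JJ}$ with eigenvalue $z_*>2$. By the spectral gap, $(\varphi_l)_J=Vy+o_P(1)$, where $y=V^T(\varphi_l)_J$.

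Since $\beta^2\to\theta^2q_0$, we get $Ay=e_l+o_P(1)$. Comparing with (6) shows that $Vv_l$, padded with zeros, equals $\pm\varphi_l+o_P(1)$.

**Rank-one AMP.** We use the following case of Montanari & Venkataramanan (2021, Theorem 1). Let $\psi_0,\psi_1,\dots$ be Lipschitz functions with Lipschitz derivatives, applied entrywise. Define
$$u^0=\sqrt n\,\varphi_l,\qquad u^{t+1}=Y_l\,\psi_t(u^t)-\Big(\frac1n\sum_i\psi_t'(u_i^t)\Big)\psi_{t-1}(u^{t-1}),\tag{8}$$
with the convention $\psi_{-1}(u^{-1})=u^0/\theta$. For fixed $t$ and $\theta>1$, the empirical law of $(X_{il},u_i^t)$ converges in probability, in Wasserstein-2 distance, to the law of $(x,\alpha_tx+\sigma_t\gamma)$. Here $\alpha_0=\sqrt{q_0}$, $\sigma_0=1/\theta$, and
$$\alpha_{t+1}=\theta\,\mathbb E[x\,\psi_t(\alpha_tx+\sigma_t\gamma)],\qquad\sigma_{t+1}^2=\mathbb E[\psi_t(\alpha_tx+\sigma_t\gamma)^2].$$

In particular,
$$\frac{\langle X_l,\psi_t(u^t)\rangle^2}{n\,\|\psi_t(u^t)\|^2}\longrightarrow q:=\frac{\alpha_{t+1}^2}{\theta^2\sigma_{t+1}^2}.\tag{9}$$
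By approximating the posterior mean in $L^2$, the right side can be made arbitrarily close to $1-\mathrm{mmse}(\alpha_t^2/\sigma_t^2)$. We have $\alpha_0^2/\sigma_0^2=\theta^2q_0$, and $\mathrm{mmse}$ is continuous. We can therefore fix $t$ and $\psi_0,\dots,\psi_t$ so that $q^2\ge q_*^2-\tau$.

**Signs.** If $P$ is symmetric, choose every $\psi_j$ odd. Changing the sign of the start then only changes the sign of the output.

Otherwise, the characteristic function of $P$ is not real, so $\mathbb E\sin(s(\alpha_0x+\sigma_0\gamma))>0$ for some $s\in\mathbb R$. Choose the sign of $v_l$ so that the empirical average of $\sin(s\sqrt n\,(Vv_l)_i)$ is positive. This choice is correct with probability $1-o(1)$.

**Running AMP on $Y$.** The algorithm runs (8) with $Y$ in place of $Y_l$ and the padded $Vv_l$ in place of $\varphi_l$. Denote its iterates by $\hat u^j$. We have
$$\|Y\psi_j(\hat u^j)-Y_l\psi_j(u^j)\|\le C\|Y\|\,\|\hat u^j-u^j\|+\|(Y-Y_l)\psi_j(u^j)\| .$$
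The last term is $o_P(\sqrt n)$ by (7). The two averages of $\psi_j'$ differ by at most $C\|\hat u^j-u^j\|/\sqrt n$. By induction, $\|\hat u^j-u^j\|=o_P(\sqrt n)$ for $j\le t$. Thus (9) also holds for the output $\psi_t(\hat u^t)$.

**The estimator.** Let $\hat\Pi$ be the projector onto the span of the $m$ outputs, and return $q\hat\Pi$. By (9), $\|\hat\Pi X_l\|^2/n\ge q-o_P(1)$. This quantity is nonnegative, so its expectation is at least $q-o(1)$. Since $\hat\Pi$ has rank at most $m$,
$$\mathrm{MSE}\le\frac{\mathbb E\|S\|_F^2}m-\frac{2q}m\sum_l\frac{\mathbb E\|\hat\Pi X_l\|^2}n+q^2\le1-q^2+o(1).$$
This proves the theorem. ∎

## D. Proof of Proposition 3.2

We may assume $\varepsilon<1$. Keep Step 1, so that the samples $b_i$ are as in Appendix C.1. Take as candidates a $1/n$-net of the unit sphere of $\mathbb R^m$, of size at most $(3n)^m$.

Let $H_k$ be the monic Hermite polynomial of degree $k$ for variance $1+\beta^{-2}$. For a unit vector $v$, the variable $\langle b_i,v\rangle$ is uniformly sub-Gaussian with variance $1+\beta^{-2}+O(\zeta)$. Its cumulants of orders $3,\dots,k-1$ vanish. The generating function of the Hermite polynomials therefore gives
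$$\mathbb E\,H_k(\langle b_i,v\rangle)=\kappa_k\sum_j(Av)_j^k+O(\zeta).$$

Clipping the argument to $[-\log n,\log n]$ changes this expectation by $n^{-\omega(1)}$. Apply Hoeffding's inequality and a union bound over the net. W.o.p., for every candidate, the clipped empirical average divided by $\kappa_k$ is within $O(n^{-\varepsilon/3})$ of $\sum_j(Av)_j^k$.

Keep the candidates for which this statistic is at least $1-n^{-\varepsilon/4}$ in absolute value. For each $l$, a net point nearest to $a_l/\|a_l\|$ passes. The selection argument of Appendix C.3 then yields (6). Appendix C.4 gives an estimator with error at most $1-q_*^2+\tau+o(1)$, and $\tau>0$ is arbitrary. ∎
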